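\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\bQ}{\mathbb Q}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cO}{{\cal O}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cF}{{\cal F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sel}{\mathrm{Select}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\size}{\langle A,b\rangle}

\newtheorem{DE}{Definition}[section]
\newtheorem{AS}[DE]{Assumption}
\newtheorem{LE}[DE]{Lemma}
\newtheorem{RE}[DE]{Remark}
\newtheorem{THM}[DE]{Theorem}
\newtheorem{CO}[DE]{Corollary}

\begin{document}
\title{Exact feasibility under indicator conditions:\\
tight approximation bounds at bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact feasibility under indicator conditions}
\institute{}
\maketitle

\begin{abstract}
We ask how few of $n$ blocks of variables must be switched on in order to solve, exactly, a linear system whose constraint-block intersection graph has bounded treewidth. We attain approximation ratio $1+o(1)$ in time $\exp(n^{O(1/\log\log n)})$, and ratio $n^{O(1/(\log\log n\,\log\log\log n))}$ in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, both bounds are optimal up to the hidden constants.
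\end{abstract}

\section{Introduction}
Let $Ax=b$ be a solvable rational system with $m$ rows and bit size $\size$. Its variables are divided into $n$ \textit{blocks} $B_1,\ldots,B_n$ of arbitrary sizes, and $x[i]$ is the part of $x$ in $B_i$. Each block is either \textit{priced} or \textit{free}. Our subject is the problem
\begin{subequations}\label{LIB}
\begin{align}
[LIB]:\quad \OPT \ \doteq\ \min\ & \sum_{B_i \text{ priced}} z_i\\
\text{s.t.}\quad & Ax=b,\label{eq:rows}\\
& z_i\in\{0,1\},\quad x[i]=0 \text{ if } z_i=0,\quad 1\le i\le n.
\end{align}
\end{subequations}
An algorithm has \textit{ratio} $\rho$ if it returns a feasible point of value at most $\rho\,\OPT$.

\begin{DE}{\bf Constraint-block intersection graph \cite{BC}.} A row is incident with a block if it has a nonzero coefficient in that block. The graph $G$ has a vertex for each row of \eqref{eq:rows}. Two rows are adjacent if they are incident with a common block.\end{DE}

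Bienstock and Chen \cite{BC} introduced this graph for a class of convex quadratic problems with block indicators, called QIB. At bounded treewidth their algorithm meets a cardinality constraint on the $z_i$ exactly, and violates the constraints on $x$ slightly. They also prove that some violation is needed, since problem LIB is NP-hard at pathwidth two.

This suggests a question: \textit{can the error be moved to the cardinality constraint, so that the constraints on $x$ hold exactly, and at what cost?} Small residuals say little about this. The system $x_1=1$, $x_{j+1}=x_j/2$ $(1\le j<n)$ needs $n$ nonzeros, although $O(\log(1/\epsilon))$ nonzeros give residual $\epsilon$.

We answer the question for linear equations. All logarithms are binary.

\begin{THM}\label{thm:upper} Given a tree-decomposition of $G$ of width $\omega$, there are deterministic algorithms for LIB with
\begin{itemize}
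\item[(a)] ratio $1+1/\log n$ and running time
$\exp\big(n^{O((\omega+1)/\log\log n)}\big)\,\size^{O(1)}$;
\item[(b)] ratio $n^{O(1/(\log\log n\,\log\log\log n))}$ and polynomial running time, for fixed $\omega$.
\end{itemize}
\end{THM}

No scaling or conditioning of the data is assumed. Both bounds are tight under the following assumption, which says that $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. It is much weaker than the exponential-time hypothesis; for example, it allows algorithms for 3SAT with running time $2^{o(\nu)}$.

\begin{AS}\label{as:subexp} For some $a>0$, 3SAT on $\nu$ variables cannot be decided in deterministic time $2^{O(\nu^a)}$.\end{AS}

\begin{THM}\label{thm:lower} Under Assumption \ref{as:subexp} the following hold, even if all blocks are priced singletons.
\begin{itemize}
\item[(a)] There are $\epsilon_0,\eta>0$ such that, for $\omega=2$, ratio $1+\epsilon_0$ cannot be attained in time $\exp(n^{\eta/\log\log n})\,\size^{O(1)}$.
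\item[(b)] For each constant $\rho>1$ there is $\eta>0$ such that, for $\omega=5$, ratio $\rho$ cannot be attained in time $\exp(n^{\eta/\log\log n})\,\size^{O(1)}$.
\item[(c)] There is $\eta>0$ such that, for $\omega=5$, ratio $n^{\eta/(\log\log n\,\log\log\log n)}$ cannot be attained in polynomial time.
\end{itemize}
\end{THM}

A polynomial-time reduction from 3SAT to constant-ratio approximation, followed by Theorem \ref{thm:upper}(a), would decide 3SAT in time $2^{\nu^{o(1)}}$. Hence:

\begin{CO} Fix $\omega\ge5$ and $\rho>1$. Under Assumption \ref{as:subexp}, attaining ratio $\rho$ for LIB is neither NP-hard nor possible in quasi-polynomial time.\end{CO}

Without a width restriction, and with singleton blocks, Berman and Karpinski \cite{BK} give a randomized algorithm of ratio $O(n/\log n)$. Ratio $2^{\log^{1-\epsilon}n}$ is quasi-NP-hard in that setting \cite{AK,ABSS}, but the reductions do not bound the treewidth. The approximation schemes for bounded treewidth in \cite{BC,BM} discretize and therefore leave a residual. Algorithms for quadratic objectives with banded or low-treewidth Hessians \cite{BFGK,DK,GHL} depend on numerical parameters such as a condition number or a margin. Over a fixed finite field, LIB is easy at bounded treewidth, because the partial row sums can be enumerated. For rational systems of bounded treewidth we know of no earlier ratio better than the general one, and of no lower bound beyond the NP-hardness in \cite{BC}.

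Several of our ingredients have precedents. Cutting a tree into layers, at the cost of a constant factor per layer, resembles height reduction for Steiner problems \cite{Zel}. Our integrality test adapts the split-and-combine step of the proof systems in \cite{FRI,DARK}. Encoding a truth assignment by residues goes back to \cite{SM}, and amplifying a gap by substituting an instance into itself is standard \cite{ABSS}. The main new step is the argument in Section \ref{sec:analysis}, which shows that $n^{O(1/\log\log n)}$ guesses per node describe a nearly optimal solution.

Section \ref{sec:tw} prepares the tree on which we work, and Section \ref{sec:appl} gives examples. Theorem \ref{thm:upper} is proved in Section \ref{sec:alg} and Theorem \ref{thm:lower} in Section \ref{sec:hard}. Notation is collected in Section \ref{sec:glossary}.

\subsection{Tree-decompositions and boundaries}\label{sec:tw}
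A \textit{tree-decomposition} of $G$ assigns a \textit{bag} of vertices to each node of a tree. The bags containing a given vertex must form a nonempty subtree, and each edge must lie in a bag. The \textit{width} is the largest bag size minus one. Every clique lies in a bag; in particular this holds for the rows incident with one block.

We delete zero rows, so that $m\le(\omega+1)n$. In a rooted tree whose leaves are the blocks, let $\beta_u$ be the set of blocks below node $u$. A row is \textit{interior} to $u$ if all of its incident blocks are in $\beta_u$. It is in the \textit{boundary} $\partial_u$ if some, but not all, of them are.

\begin{LE}\label{le:tree} In polynomial time we can build such a tree $T$, of height $H=O(\log m+\log n)$, in which each non-leaf has two children and $|\partial_u|\le3\omega+3$ for all $u$.\end{LE}
\noindent{\em Proof.} A tree-decomposition of width $\omega$ can be converted in polynomial time into a rooted binary one of width at most $3\omega+2$ and height $O(\log m)$ \cite{BH}. Assign each block to a node whose bag contains its incident rows. For each node $t$ that receives blocks, form a balanced binary tree with these blocks as leaves. Make its root a sibling of $t$ by inserting a new parent above $t$. Giving all new nodes the bag of $t$, we still have a tree-decomposition.

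A row in $\partial_u$ lies in the bag of a leaf below $u$ and in the bag of a leaf not below $u$. Hence it lies in the bag of $u$. Finally, delete the nodes with no block below them and suppress the nodes with one child. \qed

\section{Applications and Examples}\label{sec:appl}
\subsection{Truss topology design}
The truss problem in \cite{BC} minimizes $\sum_jx_j^2$ subject to the constraints of LIB and $\sum_iz_i\le N$. If that problem is feasible, Theorem \ref{thm:upper}(a) finds a design that balances the load exactly and uses at most $(1+1/\log n)N$ blocks. We make no claim about its quadratic cost: our algorithm handles neither quadratic objectives nor inequalities. Our lower bounds do extend to QIB (Remark \ref{re:qib}).

\subsection{Removing outliers from a banded system}
Suppose that we wish to make a system $Cy=f$ consistent by discarding few equations. Write it as $Cy+e=f$, with free blocks $\{y_j\}$ and priced blocks $\{e_r\}$. If $C_{rj}=0$ for $|r-j|>k$, then $G$ has treewidth at most $2k$. Theorem \ref{thm:upper} applies, however ill-conditioned $C$ may be.

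\subsection{Stars}
Given integers $a_0,\ldots,a_k$, consider the system
\[ s_j+x_j=1\quad(1\le j\le k),\qquad \sum_{j=1}^ka_jx_j=a_0, \]
with priced singleton blocks. A solution has at most $k$ nonzeros exactly when $x\in\{0,1\}^k$. So deciding whether $\OPT\le k$ is \textsc{Subset Sum}. Here $G$ is a star, and thus exact solution is NP-hard at pathwidth one, a case left open in \cite{BC}.

\section{Algorithm}\label{sec:alg}
Fix the tree $T$ of Lemma \ref{le:tree} and put $w=3\omega+4$. For a set $S$ of blocks, $\|S\|$ denotes the number of priced blocks in $S$. We call $S$ \textit{feasible} if $Ax=b$ has a solution that vanishes outside $S$. Such a solution can then be found by Gaussian elimination.

\begin{DE} Let $W_u=\bQ\times\bQ^{\partial_u}$, a space of dimension at most $w$. The {\bf trace} of $S\subseteq\beta_u$ is the subspace
\begin{align*}
U_u(S)=\{(\lambda,(Ax)_{\partial_u})\in W_u:\ & x\text{ vanishes outside }S,\\
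&(Ax)_r=\lambda b_r\text{ for all rows $r$ interior to }u\}.
\end{align*}
We say that $S'$ {\bf dominates} $S$ at $u$ if $U_u(S')\supseteq U_u(S)$.\end{DE}

At the root, $W_u=\bQ$, and $S$ is feasible if and only if its trace is $\bQ$. So a set that dominates a feasible set at the root is feasible.

Suppose $u$ has children $p,q$. For subspaces $P\subseteq W_p$ and $Q\subseteq W_q$ define
\begin{align*}
P\bowtie Q=\{(\lambda,(y+y')_{\partial_u}):\ &(\lambda,y)\in P,\ (\lambda,y')\in Q,\\
&(y+y')_r=\lambda b_r\text{ for all }r\in(\partial_p\cup\partial_q)\setminus\partial_u\},
\end{align*}
where missing coordinates are read as zero. This operation is monotone in both arguments. The rows interior to $u$ are those interior to $p$, those interior to $q$, and those in $(\partial_p\cup\partial_q)\setminus\partial_u$. Therefore
\begin{align}\label{eq:join}
U_u(S)=U_p(S\cap\beta_p)\bowtie U_q(S\cap\beta_q).
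\end{align}

A node can have exponentially many traces. We first summarize them coarsely.

\begin{DE} A {\bf $\rho$-cover} at $u$ is a list of sets $Y_u(c)\subseteq\beta_u$, $c=0,\ldots,n$, such that $\|Y_u(c)\|\le\rho c$ and $Y_u(c)$ dominates every $S\subseteq\beta_u$ with $\|S\|\le c$.\end{DE}

At the leaf of a block $B_i$ we have a $1$-cover: take $Y_u(c)=\emptyset$ if $c=0$ and $B_i$ is priced, and $Y_u(c)=\{B_i\}$ otherwise. The next lemma is our main technical result. In it, $h_0$ is a sufficiently large absolute constant.

\begin{LE}\label{le:main} Let $h\ge\max\{h_0,4w\}$ be an integer. Let $R$ be the tree formed by a non-leaf $v$ of $T$ and all its descendants within distance $h'$, where $1\le h'\le h$. Suppose we know $\rho$-covers at the leaves of $R$, and $2w\rho$-covers at its other nodes except $v$. Then for each $c\in\{0,\ldots,n\}$ we can compute, in time
\begin{align}\label{eq:time}
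\exp\big(2^{O(wh/\log h)}\big)\,\size^{O(1)},
\end{align}
a family $\cF_v(c)$ of subsets of $\beta_v$ such that
\begin{itemize}
\item[(i)] $\|F\|\le(1+1/h)\rho c$ for all $F\in\cF_v(c)$, and
\item[(ii)] every $S\subseteq\beta_v$ with $\|S\|\le c$ is dominated by a member of $\cF_v(c)$.
\end{itemize}
\end{LE}

Before proving the lemma, we derive a tradeoff between ratio and time.

\begin{CO}\label{co:tradeoff} For each integer $h\ge\max\{h_0,4w\}$, LIB has an algorithm with running time \eqref{eq:time} and ratio $(1+1/h)(2w)^{\lceil H/h\rceil-1}$.\end{CO}
\noindent{\em Proof.} The families in Lemma \ref{le:main} give a $2w\rho$-cover at $v$. Indeed, choose greedily at most $w$ members of $\cF_v(c)$ whose traces span the traces of all members, and let $Y_v(c)$ be their union. Its trace is a subspace containing the chosen traces, so it dominates every member.

Let $J=\lceil H/h\rceil$. Working upwards, we compute a $(2w)^{J-i}$-cover at each node with depth in $[ih,(i+1)h)$. Leaves of $T$ have $1$-covers. At a non-leaf $v$ we have $i\le J-1$. We apply Lemma \ref{le:main} with $\rho=(2w)^{J-i-1}$, letting $R$ extend down to depth $(i+1)h$.

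At the root, $\rho=(2w)^{J-1}$, and the family for $c=\OPT$ contains a feasible set. We return the cheapest feasible member of any of the root families. \qed

\medskip
\noindent{\em Proof of Theorem \ref{thm:upper}.} If $n$ is bounded by a constant, try all sets of blocks.

(a) If $\omega+1\ge\log\log n$, trying all $2^n$ sets is within the time bound. Otherwise $H=O(\log n)$, and we take $h=\max\{H,\lceil\log n\rceil\}$.

(b) Take $h=\lfloor\eta\log\log n\,\log\log\log n\rfloor$. For large $n$ we have $h/\log h\le\eta\log\log n$, so \eqref{eq:time} is polynomial if $\eta=\eta(\omega)>0$ is small enough. The ratio is at most $2(2w)^{H/h}=n^{O(1/h)}$. \qed

\subsection{Dynamic programming algorithm for Lemma \ref{le:main}}\label{sec:dp}
Fix $v$, $R$ and $c$, and set
\[ K=\left\lceil\frac{128\,wh}{\log h}\right\rceil,\qquad D=2^{K+1},\qquad
\Gamma=\{\lfloor ic/4^h\rfloor: i=0,\ldots,4^h\}. \]
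Write $R_u$ for the subtree of $R$ rooted at $u$.

\begin{DE} A {\bf probe} at $u$ is a set $Z$ of pairs $(t,\gamma)$ with $t\in R_u\setminus\{v\}$ and $\gamma\in\Gamma$. Its {\bf space} is defined recursively by
\[ E_u(Z)=E'\cap\bigcap_{\gamma:\,(u,\gamma)\in Z}U_u(Y_u(\gamma)). \]
Here $E'=W_u$ if $u$ is a leaf of $R$. Otherwise $E'=E_p(Z|_p)\bowtie E_q(Z|_q)$, where $p,q$ are the children of $u$, and $Z|_p$ consists of the pairs whose node lies in $R_p$.\end{DE}

\noindent{\bf Comment.} A pair $(t,\gamma)$ is a guess that the unknown solution uses at most $\gamma$ priced blocks below $t$. The space of a probe is an outer estimate of the trace, based on these guesses. Adding pairs to a probe can only shrink its space.

\medskip
The algorithm processes $R$ upwards. At node $u$ it fills a table $F_u$, indexed by the probes at $u$ of size at most $D$. The \textit{candidates} at $u$ are
\begin{itemize}
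\item the sets $Y_u(\gamma)$ with $\gamma\in\Gamma$, provided $u\ne v$, and
\item all unions $F_p(Z')\cup F_q(Z'')$ of defined entries at the two children, provided $u$ is not a leaf of $R$.
\end{itemize}
We let $F_u(Z)$ be a candidate $F$ that minimizes $\|F\|$ subject to $U_u(F)\supseteq E_u(Z)$. The entry is undefined if there is no such candidate. The output $\cF_v(c)$ consists of the defined entries $F_v(Z)$ that satisfy (i).

There are $2^{O(h)}$ pairs, so each table has $2^{O(hD)}$ entries and each node has $2^{O(hD)}$ candidates. Each space that we need is a projection of the solution set of a homogeneous linear system, of size polynomial in $\size$ and $D$. So containments can be tested by Gaussian elimination. As $hD=2^{O(wh/\log h)}$, the running time is \eqref{eq:time}. It remains to prove (ii).

\subsection{Analysis of the algorithm}\label{sec:analysis}
Fix $S\subseteq\beta_v$ with $\|S\|\le c$. For $t\in R$ let $s_t=\|S\cap\beta_t\|$, and let $c_t$ be the smallest element of $\Gamma$ that is at least $s_t$. Then
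\begin{align}\label{eq:round}
s_t\le c_t\le s_t+c/4^h.
\end{align}
A probe is \textit{truthful} if all its pairs have the form $(t,c_t)$. By the definition of a cover, \eqref{eq:join}, and induction,
\begin{align}\label{eq:outer}
E_u(Z)\supseteq U_u(S\cap\beta_u)\quad\text{for every truthful probe $Z$ at }u.
\end{align}

Our first observation is that, at all but a few scales, a truthful probe can be halved in size without weakening it.

\begin{DE}\label{def:critical} An integer $k\ge0$ is {\bf critical} at $u$ if there is a truthful probe $Z$ at $u$, with $|Z|\le2^{k+1}$, such that no truthful probe $Z'$ at $u$ with $|Z'|\le2^k$ has $E_u(Z')\subseteq E_u(Z)$.\end{DE}

\begin{LE}\label{le:critical} At most $2w$ integers are critical at any node.\end{LE}
\noindent{\em Proof.} Let $k_1<\cdots<k_s$ be critical at $u$ and of equal parity, with witnesses $Z_1,\ldots,Z_s$. Put $\bar Z_0=\emptyset$ and $\bar Z_i=Z_1\cup\cdots\cup Z_i$. Since the $k_i$ differ by at least two,
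\[ |\bar Z_{i-1}|\le\sum_{j<i}2^{k_j+1}\le2^{k_i}. \]
Hence $E_u(\bar Z_{i-1})\not\subseteq E_u(Z_i)$. But $E_u(\bar Z_i)$ is contained in both of these spaces, so it is a proper subspace of $E_u(\bar Z_{i-1})$. Thus $s\le\dim W_u\le w$. \qed

\medskip
Next we distribute an allowance of $D$ guesses over the tree. This is done by a random process, which is used only in the analysis. A \textit{label} is a pair of integers $(k,j)$ with $0\le j\le k\le K$. Its \textit{level} is $k$ and its \textit{capacity} is $2^k+2^j\le D$. Node $v$ receives the label $(K,K)$. A node $u$ that receives $(k,j)$ acts as follows.
\begin{enumerate}
\item {\bf Raise.} If $k$ is not critical at $u$, let $k'\le K$ be largest such that none of $k,\ldots,k'$ is critical at $u$, and reset $(k,j)\leftarrow(k',k')$.
\item {\bf Stop.} If $u$ is a leaf of $R$ or $j\le1$, then $u$ \textit{stops}, and its descendants receive no labels.
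\item {\bf Split.} Otherwise toss a fair coin to choose one child of $u$. That child receives $(k,j-1)$ and the other receives $(j-2,j-2)$.
\end{enumerate}
A split preserves the total capacity, since $(2^k+2^{j-1})+2\cdot2^{j-2}=2^k+2^j$. Let $\cA$ be the set of nodes that stop. Then $v\notin\cA$ and $|\cA|\le2^h$, and the sets $\beta_t$ with $t\in\cA$ partition $\beta_v$.

\begin{LE}\label{le:table} Fix any outcome of the process. For each node $u$ that receives a label there is a truthful probe $Z_u$, of size at most the capacity received, such that $F_u(Z_u)$ is defined and
\begin{align}\label{eq:cost}
\|F_u(Z_u)\|\le\sum_{t\in\cA\cap R_u}\|Y_t(c_t)\|.
\end{align}
\end{LE}
\noindent{\em Proof.} We use induction, working upwards. If $u$ stops, put $Z=\{(u,c_u)\}$ and $F=Y_u(c_u)$. Then $E_u(Z)\subseteq U_u(F)$ by definition. Otherwise put $Z=Z_p\cup Z_q$ and $F=F_p(Z_p)\cup F_q(Z_q)$. Then by \eqref{eq:join},
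\[ E_u(Z)=E_p(Z_p)\bowtie E_q(Z_q)\subseteq U_p(F_p(Z_p))\bowtie U_q(F_q(Z_q))=U_u(F). \]
In both cases $F$ is a candidate at $u$, and $\|F\|$ is at most the right-hand side of \eqref{eq:cost}. Moreover $|Z|$ is at most the capacity of the label after Step 1.

If the level $k$ received by $u$ is critical at $u$, that step did nothing, and we take $Z_u=Z$. Otherwise $|Z|\le2^{k'+1}$. We apply in turn the fact that $k',k'-1,\ldots,k$ are not critical. This gives a truthful probe $Z_u$ with $|Z_u|\le2^k$ and $E_u(Z_u)\subseteq E_u(Z)$. Either way $F$ is eligible for the entry $F_u(Z_u)$. \qed

\medskip
We want the process to stop at leaves of $R$, where the covers are cheaper. A path of length $h$ meets $O(wh)$ critical values, which are spread over $K$ levels. So a typical level is met only $O(\log h)$ times, and there is a fair chance that the label never falls through it. The next proof makes this precise.

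\begin{LE}\label{le:walk} Each leaf of $R$ receives a label with probability at least $1-h^{-2}$.\end{LE}
\noindent{\em Proof.} Fix the path from $v$ to the leaf. Only the tosses on this path matter, and there are at most $h$ of them. A toss is a \textit{win} if it chooses the child on the path. The level of a toss is the level of the label being split.

For $0\le k<K$, let $\tau_k$ be the number of non-leaf nodes of the path at which $k$ or $k+1$ is critical. These numbers do not depend on the tosses, and $\sum_k\tau_k\le4wh$ by Lemma \ref{le:critical}. We use two facts.
\begin{itemize}
\item[(A)] For $k<K$, at most $\tau_k$ tosses have level $k$. Indeed, if the level after Step 1 is $k<K$, then $k$ or $k+1$ is critical at the node.
\item[(B)] If the label after Step 1 is $(k,j)$, then the last $k-j$ tosses were wins of level $k$. Indeed, if $j<k$ then Step 1 did not reset the label, so it came from $(k,j+1)$ by a win. Now use induction.
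\end{itemize}

Prepare in advance an infinite list of independent fair tosses for each level. A toss of level $k$ uses the next unread entry of list $k$. This does not change the distribution of the process.

Let $\Delta=\lceil4\log h\rceil$. For each integer $\ell$ with $\Delta+1\le\ell\le K-\Delta-1$, let $\cE_\ell$ be the event that
\begin{itemize}
\item for $k\in\{\ell,\ell+1\}$, the first $\tau_k$ entries of list $k$ are all wins, and
\item for $k=\ell+1+r$ with $1\le r\le\Delta-1$, the first $\tau_k$ entries of list $k$ contain no $r$ consecutive wins.
\end{itemize}

\noindent{\bf Claim.} If some $\cE_\ell$ occurs, and the path has no $\Delta$ consecutive wins, then the leaf receives a label.

We first check that the level never falls below $\ell$. It can decrease only through a loss, which turns $(k,j)$ into $(j-2,j-2)$. By (A), there is no loss at level $\ell$ or $\ell+1$. Consider a toss of level $k=\ell+1+r$ with $r\ge1$. If $r\le\Delta-1$, then (A), (B) and $\cE_\ell$ give $k-j\le r-1$. If $r\ge\Delta$, then (B) gives $k-j\le\Delta-1\le r-1$. In both cases $j-2\ge\ell$. So the level stays at least $\ell$. By (B), after Step 1 we always have $j\ge\ell-\Delta+1\ge2$. No node before the leaf stops, which proves the claim.

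\smallskip
The probability of $\Delta$ consecutive wins on the path is at most $h2^{-\Delta}\le h^{-3}$.

To estimate $\Pr(\cE_\ell)$ we use Harris's inequality \cite{Harris}: for decreasing events determined by independent bits, the probability of their intersection is at least the product of their probabilities. It shows that $\tau$ tosses contain no $r$ consecutive wins with probability at least $(1-2^{-r})^\tau$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we get
\[ \Pr(\cE_\ell)\ge2^{-g(\ell)},\qquad
g(\ell)\doteq\tau_\ell+\tau_{\ell+1}+\sum_{r=1}^{\Delta-1}2^{1-r}\tau_{\ell+1+r}. \]
Now $\sum_\ell g(\ell)\le4\sum_k\tau_k\le16wh$. Hence $g(\ell)>\frac12\log h$ for at most $32wh/\log h\le K/4$ values of $\ell$. For $h\ge h_0$ the range of $\ell$ has at least $K/2$ values. So at least $K/4$ of them satisfy $\Pr(\cE_\ell)\ge h^{-1/2}$.

At least $K/(4(\Delta+1))$ of these values are congruent modulo $\Delta+1$. Their events are independent, because $\cE_\ell$ depends only on the lists $\ell,\ldots,\ell+\Delta$. The probability that none of them occurs is at most
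\[ \exp\left(-\frac{K}{4(\Delta+1)\sqrt h}\right)\le
\exp\left(-\frac{32\sqrt h}{(\Delta+1)\log h}\right)\le h^{-3} \]
for $h\ge h_0$. The total failure probability is at most $2h^{-3}\le h^{-2}$. \qed

\medskip
\noindent{\em Proof of Lemma \ref{le:main}(ii).} Let $X$ be the sum of $s_t$ over the nodes $t\in\cA$ that are not leaves of $R$. This equals the sum of $s_t$ over the leaves of $R$ that receive no label. By Lemma \ref{le:walk} its expectation is at most $c/h^2$, so we can fix an outcome with $X\le c/h^2$. By \eqref{eq:round} and the bounds on the covers,
\begin{align*}
\sum_{t\in\cA}\|Y_t(c_t)\|\ &\le\ \rho\|S\|+2w\rho X+2w\rho\,|\cA|\,c/4^h\\
&\le\ \rho c\,(1+4w/h^2)\ \le\ (1+1/h)\rho c.
\end{align*}
By Lemma \ref{le:table}, $F_v(Z_v)\in\cF_v(c)$. Its trace contains $E_v(Z_v)$, which contains $U_v(S)$ by \eqref{eq:outer}. \qed

\section{Hardness of approximation}\label{sec:hard}
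We use the PCP theorem \cite{ALMSS} in the following form. There is a constant $\delta>0$ such that 3SAT reduces in polynomial time to \textsc{Gap 3SAT}: given a formula with three distinct variables per clause, distinguish
\begin{itemize}
\item \textit{yes-instances}, which are satisfiable, from
\item \textit{no-instances}, where every assignment violates at least a $\delta$ fraction of the clauses.
\end{itemize}
Let $\mu$ be the number of clauses and $\nu$ the number of clauses plus variables. We assume that every variable occurs and that $\nu$ is large. Under Assumption \ref{as:subexp}, after decreasing $a$, \textsc{Gap 3SAT} cannot be decided in time $2^{O(\nu^a)}$.

\begin{LE}\label{le:reduction} There are constants $\epsilon_0,C_0>0$ with the following property. Given a formula and an integer $t\ge1$, we can build in time $\nu^{C_0t\log\log\nu}$ a number $N$ and an instance of LIB, with priced singleton blocks, such that
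\begin{itemize}
\item[(a)] $\OPT\le N$ for a yes-instance, and $\OPT>(1+\epsilon_0)^tN$ for a no-instance;
\item[(b)] the instance comes with a tree-decomposition of width at most $2$ if $t=1$, and at most $5$ in general.
\end{itemize}
\end{LE}

In the construction all blocks are singletons. Variables are free unless declared priced, until the last step. The \textit{cost} of a real solution is its number of nonzero priced variables. Put
\[ d=\lceil2\log\nu\rceil,\qquad L=2d,\qquad \cO=\bZ[1/L!]. \]
Thus $\cO$ is the ring of rationals whose denominators have no prime factor above $L$.

\subsection{An integrality test of treewidth two}
Let $y$ be a variable and $J$ a finite set of at least two integers. The gadget $\Sel(y,J)$ has new priced variables $\xi_r$, $r\in J$, and the two rows
\[ y=\sum_{r\in J}r\,\xi_r,\qquad\sum_{r\in J}\xi_r=1. \]
Its minimum cost is $1$ if $y\in J$, and $2$ otherwise.

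Let $\Test_0(y)=\Sel(y,\{0,\ldots,2L^2-1\})$. For $e\ge1$ put $M_e=L\,2^{2^{e-1}}$. The gadget $\Test_e(y)$ has new variables $f_i,g_i$ $(0\le i<L)$ and consists of
\begin{subequations}
\begin{align}
& y=f_0+M_e\,g_0,\label{eq:entry}\\
& f_i=f_{i-1}+g_{i-1},&&1\le i<L,\label{eq:P}\\
& g_i=g_{i-1},&&1\le i<L,\label{eq:Q}\\
& \text{a new copy of }\Test_{e-1}(f_i),&&0\le i<L.
\end{align}
\end{subequations}
Each gadget is solvable for every real $y$. The variable $y$ occurs in exactly one of its rows, which we call the \textit{entry row}.

\begin{LE}\label{le:test}
\begin{itemize}
\item[(a)] If $y$ is an integer in $[0,L^2\,2^{2^e})$, then $\Test_e(y)$ has a solution of cost $L^e$.
\item[(b)] Every solution costs at least $L^e$, and at least $L^e+(L-1)^e$ if $y\notin\cO$.
\item[(c)] The graph of $\Test_e(y)$ has treewidth at most $2$.
\end{itemize}
\end{LE}
\noindent{\em Proof.} The case $e=0$ is clear, so let $e\ge1$ and use induction. Rows \eqref{eq:P} and \eqref{eq:Q} give $f_i=f_0+ig_0$.

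(a) As $y<M_e^2$, we can choose integers $f_0,g_0\in[0,M_e)$ that satisfy \eqref{eq:entry}. Each $f_i$ is then a nonnegative integer below $LM_e=L^2\,2^{2^{e-1}}$.

(b) Each of the $L$ copies costs at least $L^{e-1}$. Suppose $f_i,f_j\in\cO$ with $i\ne j$. Then $g_0=(f_i-f_j)/(i-j)\in\cO$, hence $f_0\in\cO$, hence $y\in\cO$. So if $y\notin\cO$, at least $L-1$ copies each cost an additional $(L-1)^{e-1}$.

(c) Name the rows \eqref{eq:P} and \eqref{eq:Q} by $P_i$ and $Q_i$. Let $P_0=Q_0$ be the entry row, and let $I_i$ be the entry row of $\Test_{e-1}(f_i)$. Ignore rows with index $L$. Then $f_i$ occurs in $P_i,P_{i+1},I_i$, and $g_i$ occurs in $Q_i,P_{i+1},Q_{i+1}$. Place the bags
\[ \{P_i,Q_i,P_{i+1}\},\quad\{Q_i,P_{i+1},Q_{i+1}\}\qquad(i=0,\ldots,L-1) \]
on a path, in this order. To the first bag of pair $i$ attach the bag $\{P_i,P_{i+1},I_i\}$. Join the latter to a bag containing $I_i$ in the decomposition of $\Test_{e-1}(f_i)$. \qed

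\subsection{The reduction}
\noindent{\em Proof of Lemma \ref{le:reduction}.} We proceed in four steps.

\smallskip
\noindent{\bf Step 1: a constant gap.} Associate with the $i^{th}$ Boolean variable the $i^{th}$ prime $\pi_i$ larger than $L$. The product of these primes is $2^{O(\nu\log\nu)}\le2^{2^d}$. Reduction modulo $\pi_i$ is a well-defined ring homomorphism on $\cO$.

For clause $C\in\{1,\ldots,\mu\}$, let $\Pi_C$ be the product of its three primes. Let $J_C$ consist of the seven integers in $[0,\Pi_C)$ whose residues modulo these primes form a satisfying $0/1$ assignment of $C$. The system $\Sigma$ has the rows $\theta_C=\theta_{C+1}$ $(1\le C<\mu)$ and, for each $C$,
\begin{align*}
&\theta_C=\Pi_C\,y_C+\sigma_{C,1},&&\Test_d(y_C),\\
&\sigma_{C,i}=\sigma_{C,i+1}\quad(1\le i<L^d),&&\Sel(\sigma_{C,i},J_C)\quad(1\le i\le L^d).
\end{align*}
Each of the variables $\theta_C,y_C,\sigma_{C,i}$ occurs in at most three rows. The bipartite incidence graph of these variables and their rows is a tree. Use it as a decomposition, giving each row the bag containing just itself, and each variable the bag of its rows. Each gadget meets this tree only in its entry row, so $\Sigma$ has treewidth at most $2$. The bit size of $\Sigma$ is $\nu^{O(1)}L^d=\nu^{O(\log\log\nu)}$.

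Every solution costs at least $V\doteq2\mu L^d$. For a yes-instance, the Chinese remainder theorem gives an integer $\theta\in[0,2^{2^d})$ whose residues form a satisfying assignment. Put $\theta_C=\theta$, and let $y_C$ and the $\sigma_{C,i}$ be the quotient and remainder of $\theta$ modulo $\Pi_C$. By Lemma \ref{le:test}(a), $\OPT(\Sigma)=V$.

Now take any solution for a no-instance, and let $\theta$ be the common value of the $\theta_C$. Call clause $C$ \textit{good} if $y_C\in\cO$ and $\sigma_{C,1}\in J_C$. If some clause is good, then $\theta\in\cO$. In that case set the $i^{th}$ variable to true exactly when $\theta\equiv1\pmod{\pi_i}$. This satisfies every good clause $C$, because $\theta\equiv\sigma_{C,1}$ modulo each of its primes. So in either case at least $\delta\mu$ clauses are not good. Each of them adds at least
\[ (L-1)^d\ge(1-d/L)L^d=L^d/2 \]
to the cost. Hence $\OPT(\Sigma)\ge(1+\delta/4)V$.

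\smallskip
\noindent{\bf Step 2: a single nonzero right-hand side.} The only inhomogeneous rows of $\Sigma$ are the rows $\sum_r\xi_r=1$. For each of them, add to the decomposition a leaf whose bag is that row alone. Add one more leaf $q_0$ with an empty bag. Split nodes into copies until all degrees are at most three.

Introduce a variable $\lambda_q$ for each node $q$. For each tree edge $qq'$ add the row $\lambda_q=\lambda_{q'}$, and put it in the bags of $q$ and $q'$. In each row $\sum_r\xi_r=1$, replace the $1$ by the variable of its leaf. Finally add the \textit{port row} $\lambda_{q_0}=1$ to the system and to the bag of $q_0$.

The new system $\Sigma_1$ has the same optimum as $\Sigma$, and its bags have at most six rows. If the right-hand side of the port row is changed to another nonzero value, the optimum is unchanged, by scaling. If it is changed to zero, the optimum is zero.

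\smallskip
\noindent{\bf Step 3: amplification.} For $t\ge2$ we obtain $\Sigma_t$ from $\Sigma_1$ as follows. For each priced variable $\xi$, add a new copy of $\Sigma_{t-1}$, replace the right-hand side of its port row by $\xi$, and make $\xi$ free. The port row of $\Sigma_1$ becomes that of $\Sigma_t$; it is again the only inhomogeneous row. A copy has minimum cost $\OPT(\Sigma_{t-1})$ if $\xi\ne0$, and zero otherwise. Therefore
\[ \OPT(\Sigma_t)=\OPT(\Sigma)^t. \]
The variable $\xi$ occurs in at most two rows of $\Sigma_1$. A bag with these rows and the port row of the copy links the two decompositions. So the width stays at most $5$. The bit size of $\Sigma_t$ is $\nu^{O(t\log\log\nu)}$.

\smallskip
\noindent{\bf Step 4: pricing all variables.} Take $\Sigma$ if $t=1$ and $\Sigma_t$ otherwise, and let $n'$ be its number of variables. Fix a rational $\epsilon_0>0$ with $(1+\epsilon_0)^2<1+\delta/4$, and put $\Lambda=\lceil n'/\epsilon_0\rceil$. For each priced $\xi$ add $\Lambda$ new variables and the rows
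\[ \xi=\xi^{(1)},\quad\xi^{(1)}=\xi^{(2)},\quad\ldots,\quad\xi^{(\Lambda-1)}=\xi^{(\Lambda)}. \]
As $\xi$ occurred in at most two rows, this needs only new bags of size at most three. Now declare all variables priced. The resulting instance satisfies
\[ \Lambda\,\OPT(\Sigma)^t\ \le\ \OPT\ \le\ \Lambda\,\OPT(\Sigma)^t+n'. \]
Let $N=(1+\epsilon_0)\Lambda V^t$. A yes-instance has $\OPT\le N$. A no-instance has $\OPT>(1+\epsilon_0)^{2t}\Lambda V^t\ge(1+\epsilon_0)^tN$. \qed

\medskip
\noindent{\em Proof of Theorem \ref{thm:lower}.} An algorithm with ratio at most $(1+\epsilon_0)^t$ on the instances of Lemma \ref{le:reduction} decides \textsc{Gap 3SAT}. For these instances $n$ grows with $\nu$, and
\[ \log n\ \le\ x_0\doteq C_0\,t\log\nu\,\log\log\nu. \]

For (a) take $t=1$, and for (b) take a constant $t$ with $(1+\epsilon_0)^t\ge\rho$. The function $x/\log x$ is increasing for large $x$, and $\log x_0\ge\log\log\nu$. So $\log n/\log\log n\le C_0t\log\nu$. With $\eta=a/(C_0t)$ we get $n^{\eta/\log\log n}\le\nu^a$. The total running time would be $2^{O(\nu^a)}$, a contradiction.

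For (c) take $t=\lceil\nu^{a/2}\rceil$. The reduction and a polynomial-time algorithm together take time $2^{O(x_0)}\le2^{O(\nu^a)}$. For large $\nu$ we have $\log x_0\ge\frac a2\log\nu$ and $\log\log x_0\ge\frac12\log\log\nu$. By monotonicity again, the logarithm of the ratio is
\[ \frac{\eta\log n}{\log\log n\,\log\log\log n}\ \le\
\frac{\eta\,x_0}{\log x_0\,\log\log x_0}\ \le\ \frac{4\eta\,C_0\,t}{a}. \]
For $\eta=a\log(1+\epsilon_0)/(4C_0)$ the ratio is at most $(1+\epsilon_0)^t$, again a contradiction. \qed

\begin{RE}\label{re:qib} For a yes-instance, the solution built above has all entries in $[0,L^2\,2^{2^d}]$. Step 3 preserves this, because each $\xi$ is $0$ or $1$. We may therefore add these bounds and the constraint $\sum_iz_i\le N$, and obtain an instance of QIB of constant treewidth. So the lower bounds apply to any algorithm for QIB that satisfies the mixed-integer constraints exactly and exceeds a cardinality bound by at most the stated ratio, whatever objective value it attains.\end{RE}

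\section{Glossary}\label{sec:glossary}
\noindent $\beta_u$, $\partial_u$. The blocks below node $u$, and the boundary rows of $u$.\\
$D$, $K$. The largest size of a stored probe, and the largest level; $D=2^{K+1}$.\\
$E_u(Z)$, $F_u(Z)$. The space of probe $Z$, and its table entry (Section \ref{sec:dp}).\\
$H$, $h$. The height of $T$, and the height of one layer.\\
$\cO$. The rationals whose denominators have no prime factor above $L$.\\
$\|S\|$. The number of priced blocks in $S$.\\
$U_u(S)$. The trace of $S$, a subspace of $W_u$.\\
$w$. The bound $3\omega+4$ on $\dim W_u$.\\
$Y_u(c)$. The member of a cover that dominates all $S\subseteq\beta_u$ with $\|S\|\le c$.\\
{\bf critical}. A scale at which some truthful probe cannot be halved (Definition \ref{def:critical}).

\end{document}
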